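# Multiple-policy Evaluation with an Unknown Coupling: A Square-root Law in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling the roll-outs of $K$ target policies lets them share samples, but a black-box simulator does not reveal which coupling is good. We determine the cost of not knowing, up to a constant factor in the exponent. Suppose that the horizon is $H$, that each step of a target policy has at most $b$ outcomes, and that some coupling visits $D$ distinct state-action pairs on average. We give an algorithm that uses only resets to visited states and, at constant accuracy and confidence, evaluates all policies with $\mathrm{poly}(D)\exp(O(\sqrt{H\log b\log D}))\log K$ samples, whatever the number of states. For $D\ge4H^2$ and $D^{1/H}\le b\le D^H$, we prove a lower bound with an exponent of the same order for all algorithms. On an arbitrary MDP with deterministic target policies, the same algorithm uses $(NH)^{O(\sqrt H)}\log K$ samples, where $N$ is the cost of any trajectory sampler that is exact on all MDPs, even one tuned to this MDP. The exponent $\sqrt H$ is again optimal up to a constant factor.

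## 1 INTRODUCTION

Evaluating one policy with a simulator only requires averaging its roll-outs. For $K$ target policies, repeating this costs a factor $K$, and fitting a model costs a factor that grows with the number of states. Dann et al. (2023) showed that both factors can be avoided by coupling the roll-outs, so that policies that meet in a state-action pair use the same sample. Their cost is governed by the *expected disagreement* $\mathcal D$, the mean number of distinct pairs visited. They also showed that their coupling is not instance-optimal, and left open which quantity governs the problem.

A natural candidate is the disagreement $\mathcal D^*$ of the best coupling, which can be exponentially smaller than $\mathcal D$. Suppose that the state records prices that the agent cannot influence. A good coupling shows the same prices to all policies. This is easy to arrange if we control the random seed of the simulator. A generative model hides the seed, and it does not say which part of a state is the price. Two roll-outs that once draw different prices may never meet again.

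We show that a good coupling helps even when it cannot be found. If each step has at most $b$ outcomes, then at constant accuracy and confidence

$$\mathrm{poly}(\mathcal D^*)\,\exp\Big(O\big(\sqrt{H\log b\,\log\mathcal D^*}\big)\Big)\log K$$

samples suffice. To our knowledge, all earlier guarantees are exponential in $H$ on this class, even for $b=2$ and $\mathcal D^*=O(H)$. The proof needs only a weaker property, which we call *conditional coverability*: the futures of the target policies overlap when viewed from the states they visit. The algorithm is told none of these quantities, and its confidence intervals are valid on every MDP.

We then turn to instance-optimality. Without any bound on $b$, our algorithm competes with every valid trajectory sampler for deterministic target policies, up to a power $O(\sqrt H)$. Lower bounds that hold for all algorithms show that both square roots are necessary. In particular, no algorithm is within a fixed polynomial of the best sampler on every instance. Our constants are large and are not matched by the lower bounds, so the results identify growth rates and are not meant as a practical method.

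## 2 PRELIMINARIES AND NOTATIONS

**Notations:** We write $[K]=\{1,\dots,K\}$. Logarithms are natural, and $|\lambda|$ is the total mass of a measure $\lambda$. A *pair* always means a state-action pair.

The MDP has finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$ with $H\ge2$, a set of $A$ actions, a transition kernel $P$, and deterministic rewards $r(s,a)\in[0,1]$. Transitions from $\mathcal S_H$ lead to a terminal state $s_\perp$. The target policies $\pi_1,\dots,\pi_K$ are known and Markov, and may be stochastic.

We write $P_k$ for the law of the trajectory $\tau=(s_1,a_1,\dots,s_H,a_H,s_\perp)$ of $\pi_k$, and $v_k$ for its expected return. The probability that $\pi_k$ visits a state $s$ is $d_k(s)$. The probability that $\pi_k$, started at $s$, visits a pair $y$ in the same or a later layer is $P_k(y|s)$. The probability that $\pi_k$, started at $s_2$, follows the rest of $\tau$ is $P_k(\tau|s_2)$. We use the same notation for other kernels $\hat P$ and $P^\circ$.

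A problem is *$b$-sparse*, for an integer $b\ge2$, if each target policy has at most $b$ possible (action, successor) outcomes in each state other than $s_1$. The first transition is unrestricted, so it can draw an arbitrary initial context.

## 3 PROBLEM SETTING & EXISTING APPROACHES

Given $\epsilon,\delta\in(0,1/2]$, we must return intervals $\mathcal I_1,\dots,\mathcal I_K$ of length at most $\epsilon$ such that

$$\mathbb P(\forall k\in[K]:\ v_k\in\mathcal I_k)\ge1-\delta .$$

One *sample* is one call to a generative model, which takes $(s,a)$ and returns $r(s,a)$ and a fresh draw from $P(\cdot|s,a)$. Our algorithm calls it only at states that it has already seen. Our lower bounds for the generative model allow calls at any state.

### 3.1 Coupled Roll-outs

A *coupling* is any joint law of $(\tau_1,\dots,\tau_K)$ with marginals $P_1,\dots,P_K$. Its disagreement is the expected number of distinct pairs on these trajectories. We write $\mathcal D^*\ge H$ for the minimum over all couplings.

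Dann et al. (2023) use the coupling that draws one independent successor for each pair. It is related to trajectory trees (Kearns et al., 1999) and trajectory synthesis (Wang et al., 2020). Pegasus (Ng and Jordan, 2000) uses the coupling given by a shared seed.

The following example separates the two. The state is the sequence of fair coin flips seen so far, the two actions do not affect the coins, and the targets are all $2^H$ action sequences. Sharing the coins gives $\mathcal D^*\le2H$. With independent successors, each occupied state has $3/2$ occupied successors on average, so $\mathcal D\ge(3/2)^{H-1}$. The number of states, the number of policies and the trajectory importance weights are also exponential in $H$.

### 3.2 Estimation from Occupancy Measures

Chen et al. (2025) optimize the sampling distribution using estimated occupancy measures. Their lower-order terms grow with $K$ and with the number of states. Russo and Pacchiano (2025) give guarantees for tabular discounted MDPs as $\delta\to0$.

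The overlap of the occupancy measures is summarized by the *coverability* $\sum_y\max_kP_k(y|s_1)$ (Xie et al., 2023). It is not enough in large state spaces. Krishnamurthy et al. (2025) prove an exponential lower bound with a generative model when every layer has constant coverability.

### 3.3 Other Approaches

Jia et al. (2023) and Li et al. (2026) give bounds in terms of the spanning capacity, a worst case over all transition kernels. It is exponential in the example above. The algorithm of Li et al. (2026) cuts trajectories at frequently visited states. Ours cuts them on leaving a region of likely states, and sums over the paths inside that region. Square-root exponents also occur in a different problem, realizable policy search with an exploratory reset distribution (see Li et al., 2026, Section 1.2).

Polynomial guarantees under exogenous noise are known when the learner has a function class that contains the true decoder or the optimal value function (Efroni et al., 2022; Mhammedi et al., 2024). We assume no such class.

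## 4 MULTI-POLICY POLICY EVALUATION WITH CHECKPOINTS

Importance sampling over whole trajectories loses a factor at every step. If we keep only a few checkpoints of a trajectory and sum over all paths between them, we lose a factor only at each checkpoint. The sum requires a model of the region between two checkpoints. With a checkpoint every $t$ steps, that region has size about $b^t$ and there are $H/t$ factors. Balancing the two costs produces the square root.

The procedure combines several known tools: sampled local models (Kearns et al., 2002), conditional importance sampling (Rowland et al., 2020; Liu et al., 2020), mixture weights (Veach and Guibas, 1995), and the damped weights of implicit exploration (Neu, 2015). It uses multiplicative weights (Freund and Schapire, 1997) to move effort toward poorly covered policies, in the spirit of Agarwal et al. (2014) and Amortila et al. (2024). The new elements are the checkpoint rule and its analysis.

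**The region around a checkpoint.** Fix a kernel $\hat P$, a resolution $n$, a state $x$ and a distribution $\rho$ on $[K]$. In the layer of $x$, set $u_k(s)=\mathbb 1\{s=x\}$ and $G_k(s)=0$. Then proceed layer by layer.

- A state $s\ne s_\perp$ is *open* if $\sum_k\rho_ku_k(s)\ge1/n$.
- A pair $(s,a)$ is *open* if $\sum_k\rho_ku_k(s)\pi_k(a|s)\ge1/n$.

In the next layer, set

$$\begin{aligned}u_k(s')&=\sum_{(s,a)\text{ open}}u_k(s)\,\pi_k(a|s)\hat P(s'|s,a),\\ G_k(s')&=\sum_{(s,a)\text{ open}}\big(G_k(s)+u_k(s)r(s,a)\big)\pi_k(a|s)\hat P(s'|s,a).\end{aligned}\tag{1}$$

A transition is *internal* if it leads from an open pair to an open state. For an open state $s$, the number $u_k(s)$ is the probability that $\pi_k$ moves from $x$ to $s$ by internal transitions. The ratio $G_k(s)/u_k(s)$ is its conditional expected reward on the way. We use the convention $0/0=0$.

```
Algorithm 1: High-Confidence Evaluation with Checkpoints
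input: target policies, accuracy ε, failure probability δ
1  η ← ε/(9H)
2  for i = 1, 2, ... and, with n = 2^i, for B = 1, 2, 4, ..., n² do
3      Λ ← n/η,  δ' ← δ/((2i+1)2^i),  T ← ⌈(Λ/η) log(3K/δ')⌉
4      X_k ← 0, Y_k ← 0 for all k
5      repeat T times
6          set p_k proportional to exp(−X_k/Λ)
7          obtain (w_k, g_k) for all k from Algorithm 2 with (p, n, B)
8          X_k ← X_k + w_k/(1 + w_k/Λ)
9          Y_k ← Y_k + g_k w_k/(1 + w_k/Λ)
10     if X_k ≥ (1 − 7η)T for all k then
11         return I_k = H·[Y_k/T − η, Y_k/T + 1 − X_k/T + η]
```

```
Algorithm 2: Checkpoint Sampler
input: distribution p on [K], resolution n, table size B
1  let P̂(·|s,a) be the empirical law of B fresh samples, drawn
   when this row is first needed and kept until line 11
2  draw an index from p, and a trajectory τ of that policy under P̂
3  x ← s_1;  Q_k ← 1, g_k ← 0 for all k
4  while x ≠ s_⊥ do
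5      set ρ_k proportional to p_k Q_k
6      compute u_k, G_k and the open states and pairs for (x, ρ) by (1)
7      (s,a,s') ← first transition of τ from x on that is not internal
8      Q_k ← Q_k · u_k(s) π_k(a|s) P̂(s'|s,a)
9      g_k ← g_k + (G_k(s)/u_k(s) + r(s,a))/H
10     x ← s'
11 return w_k = Q_k / Σ_l p_l Q_l and g_k for all k
```

We call one pass through lines 3–11 of Algorithm 1 a *run*. In the analysis, we may imagine that all rows of the table $\hat P$ are drawn in advance.

The transitions selected in line 7 of Algorithm 2 form the *record* $z=(z_1,z_2,\dots)$ of $\tau$. Given $p$ and $\hat P$, the record is a function of $\tau$. Let $Q_k(z_{1:i})$ be the value of $Q_k$ after $i$ entries, and let $Q_p=\sum_kp_kQ_k$. We use four facts.

**(F1)** By the Markov property, $Q_k(z_{1:i})$ is the $\hat P_k$-probability that the record starts with $z_{1:i}$. If $Q_k(z)>0$, then $Hg_k$ is the expected return under $\hat P_k$ given the record $z$. In all cases $g_k\in[0,1]$. The sampled record has law $Q_p$, and $w_k=Q_k(z)/Q_p(z)$.

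**(F2)** If $z_i$ does not end in $s_\perp$, then $Q_p(z_{1:i})\le Q_p(z_{1:i-1})/n$. Indeed, the ratio equals $\sum_k\rho_ku_k(s)\pi_k(a|s)\hat P(s'|s,a)$. If $(s,a)$ is not open, this is below $1/n$. Otherwise $s'$ is not open, and the ratio is at most $\sum_k\rho_ku_k(s')<1/n$.

**(F3)** We have $\mathbb E[\hat P_k(\tau)]=P_k(\tau)$, because a trajectory uses one row per layer and the rows are independent and unbiased.

**(F4)** Each region has at most $n$ open states and $n$ open pairs per layer. One call of Algorithm 2 therefore uses at most $(H^2n+H)B\le2H^2nB$ samples.

### 4.1 Theoretical Analysis

Correctness needs no assumption on the MDP.

**Theorem 1.** *The intervals returned by Algorithm 1 have length at most $\epsilon$. The probability that it returns intervals with $v_k\notin\mathcal I_k$ for some $k$ is at most $2\delta/3$.*

*Proof.* The stopping rule gives length at most $9H\eta=\epsilon$. Fix a run and write $\tilde w_k=w_k/(1+w_k/\Lambda)$. Since $p$ has full support, (F1) and (F3) give, conditionally on earlier calls,

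$$\mathbb E[w_kg_k]=v_k/H,\qquad\mathbb E[w_k(1-g_k)]=1-v_k/H.$$

For $t\ge0$ and $g\in[0,1]$ we have $gt/(1+t)\le gt/(1+gt)\le\log(1+gt)$. Hence

$$\mathbb E\exp(g_k\tilde w_k/\Lambda)\le1+\frac{v_k}{H\Lambda}\le\exp\Big(\frac{v_k}{H\Lambda}\Big).$$

Iterating over the $T$ calls and applying Markov's inequality gives

$$\mathbb P(Y_k/T>v_k/H+\eta)\le e^{-T\eta/\Lambda}\le\delta'/(3K).$$

The same argument with $1-g_k$ bounds the probability that $(X_k-Y_k)/T>1-v_k/H+\eta$. Outside these two events, $v_k\in\mathcal I_k$. The values $\delta'$ sum to $\delta$ over all runs, so a union bound finishes the proof. □

The sample complexity depends on two quantities. The first measures how much the policies overlap.

**Definition 2 (Conditional coverability).** *A cover $q$ assigns to each state $s$ a sub-probability distribution $q(\cdot|s)$ on pairs. A trajectory is $(q,C)$-covered for $\pi_k$ under $P$ if*

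$$P_k(s_{h'},a_{h'}|s_h)\le C\,q(s_{h'},a_{h'}|s_h)\qquad\text{for all }1\le h\le h'\le H.$$

*The conditional coverability $C_\eta$ is the least $C\ge1$ for which there is a cover $q$ such that, for every $k$, a trajectory drawn from $P_k$ is $(q,C)$-covered for $\pi_k$ with probability at least $1-\eta$.*

For every $\eta\ge0$ we have $C_\eta\le\max_s\sum_y\max_kP_k(y|s)$, the ordinary coverability maximized over the starting state. The second quantity measures the randomness of a single policy.

**Definition 3 (Path entropy).** *The path entropy $R_\eta$ is the least $R\ge0$ with the following property. For each $k$ and $s\in\mathcal S_2$ there is a set $\mathcal T_k(s)$ of at most $e^R$ continuations from $s$ such that, under $P_k$, the continuation from $s_2$ lies in $\mathcal T_k(s_2)$ with probability at least $1-\eta$.*

A $b$-sparse problem has $R_\eta\le H\log b$.

**Theorem 4.** *Let $\eta=\epsilon/(9H)$, $C=C_\eta$ and $R=R_\eta$. With probability at least $1-\delta$, Algorithm 1 returns correct intervals after at most*

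$$\frac{\log(K/\delta)}{\epsilon^2}\,(CH)^{O(1)}\exp\Big(O\Big(\sqrt{\big(R+\log(H/\epsilon)\big)\log C}\Big)\Big)$$

*samples. The hidden constants are absolute.*

The proof uses two lemmas. For a fixed run, define

$$\mathrm{miss}(p)=\sum_kp_k\,\mathbb E\big[\min\{1,2w_k/\Lambda\}\big],$$

where the $k$-th expectation is over the table $\hat P$ and a trajectory $\tau\sim\hat P_k$, and $w_k$ is computed from the record of $\tau$. The first lemma shows that it is enough to control this average over policies.

**Lemma 5.** *Suppose that the run $(n,B)$ has $\mathrm{miss}(p)\le6\eta$ for every $p$ with full support. Then, with probability at least $1-\delta/3$, Algorith 1 stops no later than this run, and it uses $O(H^2n^4\eta^{-2}\log(Kn/\delta))$ samples.*

*Proof.* Let $\Phi=\sum_k\exp(-X_k/\Lambda)$. For $t\ge0$,

$$e^{-t/(1+t)}\le1-\frac t{1+2t}\le1-t\,(1-\min\{1,2t\}).$$

Apply this with $t=w_k/\Lambda$. Multiplication by $w_k$ changes the law of the record from $Q_p$ to $Q_k$. One call therefore multiplies $\Phi$, in conditional expectation, by at most $1-(1-\mathrm{miss}(p))/\Lambda$. At the end of the run,

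$$\mathbb E\sum_k\exp(-X_k/\Lambda)\le K\exp\big(-(1-6\eta)T/\Lambda\big).\tag{2}$$

By Markov's inequality, the stopping rule fails with probability at most $Ke^{-T\eta/\Lambda}\le\delta/3$. By (F4), each run uses at most $2TH^2nB$ samples. These costs sum geometrically over $B$ and $n$. □

The second lemma is the main step. For $C\ge1$ and $R\ge0$, put

$$R'=R+\log\frac1\eta,\qquad n^*(C,R)=(2CH)^{12}\exp\big(4\sqrt{R'\log C}\big),\qquad J=2+\Big\lceil\frac{4R'}{\log n}\Big\rceil .$$

If $n\ge n^*(C,R)$, then

$$2J\log C\le6\log C+\frac{8R'\log C}{\log n}\le6\log C+\tfrac12\log n,$$

and $\sqrt n\ge2eC^6$. Consequently,

$$eC^{2J}\le n/2\qquad\text{and}\qquad n^{J-2}\ge e^{4R'}.\tag{3}$$

**Lemma 6.** *Fix $p$ with full support, a table $\hat P$, an arbitrary kernel $P^\circ$, a cover $q$, and $n\ge n^*(C,R)$. Call an internal transition inaccurate if $\hat P(s'|s,a)>(1+1/H)P^\circ(s'|s,a)$. Call $\tau$ regular for $k$ if*

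1. *it is $(q,C)$-covered for $\pi_k$ under $P^\circ$,*
2. *it has fewer than $J$ inaccurate transitions, and*
3. *$\hat P_k(\tau|s_2)\ge\eta e^{-R}$.*

*Then*

$$\sum_kp_k\,\mathbb E_{\tau\sim\hat P_k}\big[\min\{1,2w_k/\Lambda\}\big]\le2\eta+\sum_kp_k\hat P_k(\tau\text{ is not regular for }k).$$

*Proof.* Call $\tau$ *good for $k$* if it is regular for $k$ and $Q_k(z_1)\ge\eta Q_p(z_1)$. The extra condition fails with $\hat P_k$-probability at most $\eta$. It remains to show that good trajectories contribute at most $\eta$.

Let $\zeta(\tau)$ be the record cut after $J$ entries, or the whole record if it is shorter. Define

$$\mathrm{env}(z)=\max_k\hat P_k(\tau\text{ is good for }k,\ \zeta(\tau)=z).$$

*Step 1: $\sum_z\mathrm{env}(z)\le n/2$.* Form a list $\zeta^+(\tau)$ by inserting into $\zeta(\tau)$, in time order, all inaccurate transitions that precede its last entry. Reading this list from the left determines the current region, and hence which entries belong to the record. The list ends at the $J$-th record entry or at $s_\perp$. Thus $\zeta^+$ determines $\zeta$, and no possible value of $\zeta^+$ is a proper prefix of another.

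For a list $z^+=((y_1,x_1),\dots,(y_l,x_l))$ of pairs and successors, set $x_0=s_1$ and

$$\nu(z^+)=\prod_{i=1}^lq(y_i|x_{i-1})\,\hat P(x_i|y_i).$$

This is the probability of the prefix $z^+$ in a process that does not depend on $k$. Since the possible lists are prefix-free, $\sum_{z^+}\nu(z^+)\le1$.

Suppose that some trajectory that is good for $k$ has list $z^+$. Then $l\le2J$, and $P^\circ_k(y_i|x_{i-1})\le Cq(y_i|x_{i-1})$ for every $i$. On any trajectory with this list, every unlisted transition before $x_l$ satisfies $\hat P\le(1+1/H)P^\circ$. Summing over the unlisted transitions gives

$$\hat P_k(\tau\text{ is good for }k,\ \zeta^+=z^+)\le\Big(1+\frac1H\Big)^H\prod_{i=1}^lP_k^\circ(y_i|x_{i-1})\hat P(x_i|y_i)\le eC^{2J}\nu(z^+).$$

The final bound is trivial if no good trajectory has this list. It does not depend on $k$, so summing it and using (3) proves the claim.

*Step 2: long records have large weights.* Let $\tau$ be good for $k$, and suppose that $z=\zeta(\tau)$ does not end in $s_\perp$. By (F2), $Q_p(z)\le n^{-(J-1)}Q_p(z_1)$. Following the rest of $\tau$ is one way to produce $z_2,\dots,z_J$ after $z_1$, so condition 3 gives $Q_k(z)\ge\eta e^{-R}Q_k(z_1)$. By (3),

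$$\frac{Q_k(z)}{Q_p(z)}\ge\eta^2e^{-R}n^{J-1}\ge\frac n\eta=\Lambda.$$

*Step 3.* Every trajectory that is good for $k$ and has $\zeta(\tau)=z$ satisfies

$$\min\{1,2w_k/\Lambda\}\le\frac{2Q_k(z)}{\Lambda Q_p(z)}.$$

This follows from the definition of $w_k$ if $z$ is the whole record, and from Step 2 otherwise. The good trajectories therefore contribute at most

$$\sum_z\mathrm{env}(z)\sum_kp_k\frac{2Q_k(z)}{\Lambda Q_p(z)}=\frac2\Lambda\sum_z\mathrm{env}(z)\le\frac n\Lambda=\eta.\qquad\square$$

*Proof of Theorem 4.* Let $n$ be the least power of two with $n\ge n^*(C,R)$, and let $B=n^2$. Apply Lemma 6 with $P^\circ=P$ and the cover from Definition 2. For each $k$, we bound the probability, over both $\hat P$ and $\tau\sim\hat P_k$, that each regularity condition fails.

Condition 1 fails with probability at most $\eta$, by (F3).

For condition 3, the continuation lies outside $\mathcal T_k(s_2)$ with probability at most $\eta$, again by (F3). The continuations in $\mathcal T_k(s_2)$ whose $\hat P_k$-probability is below $\eta e^{-R}$ have total probability at most $\eta$. So this condition fails with probability at most $2\eta$.

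For condition 2, condition on all rows in layers before $h$ and on the trajectory up to $y=(s_h,a_h)$. Once the rows of layer $h$ are also fixed, the current region has at most $n$ open states in layer $h+1$. An inaccurate transition satisfies $\hat P\le(H+1)(\hat P-P)$. By Cauchy–Schwarz, the inaccurate transitions from $y$ have total probability at most

$$(H+1)\sqrt n\,\|\hat P(\cdot|y)-P(\cdot|y)\|_2 .$$

The row of $y$ is independent of the conditioning, and its expected squared error is at most $1/B$. Step $h$ is thus inaccurate with conditional probability at most $(H+1)/\sqrt n$. A union bound over sets of $J$ steps shows that condition 2 fails with probability at most

$$(2H^2/\sqrt n)^J\le n^{-J/4}\le\eta,$$

where we used $n\ge16H^8$ and (3).

Hence $\mathrm{miss}(p)\le6\eta$. Lemma 5 and Theorem 1 complete the proof. □

A good coupling implies a good cover. Appendix A.1 shows that $C_\eta\le256H^6(\mathcal D^*)^3/\eta^4$, which gives the result announced in the introduction.

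**Corollary 7.** *On every $b$-sparse problem, with probability at least $1-\delta$, Algorithm 1 returns correct intervals after at most*

$$(\mathcal D^*/\epsilon)^{O(1)}\exp\Big(O\big(\sqrt{H\log b\,\log(\mathcal D^*/\epsilon)}\big)\Big)\log(K/\delta)$$

*samples.*

### 4.2 Discussion on Conditional Coverability

Consider first an MDP whose state is an unknown one-to-one encoding of $(\sigma,\xi)$. Here $\sigma$ takes $Z$ values, and the law of the next $\xi$ depends only on the current $\xi$. Every policy then satisfies

$$P_k((\sigma',\xi'),a'\,|\,(\sigma,\xi))\le\mathbb P(\xi'|\xi),$$

so $C_\eta\le HZA$. For constant $b$, $Z$, $A$, $\epsilon$ and $\delta$, Theorem 4 evaluates any $K$ policies in a $b$-sparse problem of this kind with $e^{O(\sqrt{H\log H})}\log K$ samples. It therefore also finds a nearly best policy among them, without a decoder class.

In discounted problems, the square root makes the overhead smaller than any power of $1/\epsilon$.

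**Corollary 8.** *Fix $\gamma<1$, $b$ and $\bar C$. Consider a $\gamma$-discounted MDP with countably many states, a fixed initial state and rewards in $[0,1]$, in which each target policy has at most $b$ outcomes per step. Suppose that, for all $s$ and $t\ge0$,*

$$\sum_y\max_k\mathbb P(\pi_k\text{ started at }s\text{ is at the pair }y\text{ after }t\text{ steps})\le\bar C .$$

*Then $\epsilon^{-2-o(1)}\log(K/\delta)$ samples suffice as $\epsilon\to0$.*

*Proof.* Truncate at $H=O(\log(1/\epsilon))$, which changes each return by at most $\epsilon/2$. Add the time to the state and absorb the discount into the rewards. Apply Theorem 4 at accuracy $\epsilon/2$ with $C\le\bar CH$ and $R\le H\log b$. □

The exponent in Corollary 7 cannot be improved.

**Theorem 9.** *Let $D\ge4H^2$, and let $b\ge2$ be an integer with $D^{1/H}\le b\le D^H$. There are deterministic target policies with $\log K\le H\log D$, and a family of $b$-sparse problems with $\mathcal D^*\le D$ and $C_0\le D$, with the following property. Any algorithm that, on every member, returns correct intervals of length at most $1/2$ within $m$ samples with probability at least $2/3$ has*

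$$m\ge\tfrac14\exp\Big(\tfrac1{16}\sqrt{H\log b\,\log D}\Big).$$

In this range, $\sqrt{H\log b\log D}\ge\log D$. So at constant accuracy and confidence, and with $\log K\le H\log D$, the minimax sample complexity over $b$-sparse problems with $\mathcal D^*\le D$ is

$$\exp\big(\Theta(\sqrt{H\log b\log D})\big).$$

Both the resets and the conditioning in Definition 2 are needed. The next lemma adapts known combination locks (Dann et al., 2021; Jia et al., 2023; Krishnamurthy et al., 2025).

**Lemma 10.** *Let $H\ge4$. In each of the following cases, there is a family with two actions, $K=2^{H-2}$ deterministic policies and $R_0=0$ on which the task of Theorem 9 requires $m\ge2^{H-4}$.*

1. *$C_0\le4H$ and $\mathcal D\le4H$, but the algorithm may only run $m$ episodes from $s_1$.*
2. *The algorithm has a generative model, but only the ordinary coverability is bounded by $4H$.*

## 5 COMPETING WITH THE BEST SAMPLER

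We now drop the assumption on path entropy. We compare Algorithm 1, on each MDP separately, with all methods that assemble trajectories from sampled pairs.

**Definition 11 (Sampler).** *A sampler calls the generative model and returns a nonnegative measure $\lambda_k$ on trajectories for each $k$. On every MDP, it must have queried every pair on these trajectories, and $\mathbb E[\lambda_k(\tau)]\le P_k(\tau)$ must hold for all $\tau$. On a given MDP, it has cost $N\ge1$ and loss $\beta$ if it makes at most $N$ calls in expectation and, for all $k$,*

$$\mathbb E[|\lambda_k|^2]\le N,\qquad\mathbb E[|\lambda_k|]\ge1-\beta.$$

A sampler is *exact* if, on every MDP, $\lambda_k$ is a unit mass on one trajectory with law $P_k$. The procedure of Dann et al. (2023) is exact and has cost $\mathcal D$. The definition also covers trajectory importance sampling, unbiased particle methods, and roll-outs in an empirical model with a fixed positive number of samples per pair. A sampler may have a full description of one MDP built in, provided that it stays valid on all others.

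**Theorem 12.** *Consider any MDP, and let each target policy use at most $\bar A$ actions in each state, so that $\bar A=1$ for deterministic policies. Suppose that some sampler has cost $N$ and loss $\epsilon/(27H^3)$ on this MDP. Then, with probability at least $1-\delta$, Algorithm 1 returns correct intervals after at most*

$$(\bar ANH/\epsilon)^{O(\sqrt H)}\log(K/\delta)$$

*samples.*

The idea is that a cheap sampler cannot distinguish the MDP from a table $\hat P$ with polynomially many samples per row. It is therefore also cheap on $\hat P$. Since it is valid on $\hat P$, the table has a good cover. The table is also sparse, so Lemma 6 applies to it. Appendix B gives the details and proves the matching lower bound.

**Theorem 13.** *Let $N\ge(2H)^8$. There are deterministic target policies with $\log K\le\sqrt H\log N$, and a family of MDPs each of which admits an exact sampler of cost $N$, on which the task of Theorem 9 requires $m\ge\frac14N^{\sqrt H/64}$.*

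Finally, conditional coverability determines when a sampler can avoid exponential cost in sparse problems.

**Corollary 14.** *Consider a sequence of $b$-sparse problems indexed by $H$, with $b$ fixed and $\log K\le H^{O(1)}$. The following are equivalent.*

1. *For every $c>0$, there are samplers with loss $H^{-c}$ and cost $e^{o(H)}$.*
2. *For every $c>0$, we have $C_{H^{-c}}=e^{o(H)}$.*

## 6 CONCLUSION

In sparse problems, a coupling that exists but is unknown reduces the cost of multiple-policy evaluation to $\mathrm{poly}(\mathcal D^*)\exp(O(\sqrt{H\log b\log\mathcal D^*}))\log K$. This exponent has the right order in the range of Theorem 9. On arbitrary MDPs with deterministic targets, the price of competing with the best sampler is a power $\Theta(\sqrt H)$. The leading constants in both exponents remain open. Theorem 12 compares only with samplers, and says nothing about tailored estimators outside Definition 11.

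## References

A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In *ICML*, 2014.

P. Amortila, D. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. In *ICML*, 2024.

Y. Chen, A. Pacchiano, and I. Paschalidis. Multiple-policy evaluation via density estimation. In *ICML*, 2025.

C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519, 2021.

C. Dann, M. Ghavamzadeh, and T. V. Marinov. Multiple-policy high-confidence policy evaluation. In *AISTATS*, 2023.

Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, and J. Langford. Provably filtering exogenous distractors using multistep inverse dynamics. In *ICLR*, 2022.

Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

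Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.

M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NeurIPS*, 1999.

M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

G. Li, Y. Liang, H. Shan, X. Wang, Z. Chen, and J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

Y. Liu, P.-L. Bacon, and E. Brunskill. Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. In *ICML*, 2020.

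Z. Mhammedi, D. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*, 2015.

A. Ng and M. Jordan. Pegasus: A policy search method for large MDPs and POMDPs. In *UAI*, 2000.

M. Rowland, A. Harutyunyan, H. van Hasselt, D. Borsa, T. Schaul, R. Munos, and W. Dabney. Conditional importance sampling for off-policy learning. In *AISTATS*, 2020.

A. Russo and A. Pacchiano. Adaptive exploration for multi-reward multi-policy evaluation. In *ICML*, 2025.

E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In *SIGGRAPH*, 1995.

R. Wang, S. Du, L. Yang, and S. Kakade. Is long horizon RL more difficult than short horizon RL? In *NeurIPS*, 2020.

T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. In *ICLR*, 2023.

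## A Proofs from Section 4

### A.1 Proof of Corollary 7

**Lemma 15.** *Fix a kernel $P$ and $W\ge1$. Let $U$ be a random set of at most $W$ pairs. For each $k$, let $\lambda_k$ be a random nonnegative measure on trajectories whose pairs all lie in $U$, with $|\lambda_k|\le W$ and $\mathbb E\lambda_k\le P_k$. Then there is a cover $q$ such that, for all $k$ and $\alpha\in(0,1]$,*

$$P_k\big(\tau\text{ is not }(q,2W^3/\alpha)\text{-covered for }\pi_k\big)\le\alpha+2H^2\big(1-\mathbb E|\lambda_k|\big).$$

*Proof.* Let $\mu(s)$ be the probability that $s$ occurs in some pair of $U$. Let $\mu(s,y)$ be the probability that, in addition, $y\in U$. Then

$$\sum_s\mu(s)\le W,\qquad\sum_y\mu(s,y)\le W\mu(s).$$

Thus $q(y|s)=\mu(s,y)/(W\mu(s))$ is a cover.

Fix $k$. Call a state $s$ bad if $d_k(s)<\alpha\mu(s)/W$. The probability of visiting a bad state is at most $\alpha$.

The measure $\Delta=P_k-\mathbb E\lambda_k$ is nonnegative. For a pair $y$ in the layer of $s$ or later,

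$$d_k(s)P_k(y|s)\le W\mu(s,y)+\Delta(\tau\text{ visits }s\text{ and }y).$$

Call $(s,y)$ bad if the left side exceeds $2W\mu(s,y)$. In that case, the left side is at most twice the $\Delta$ term. A trajectory contains at most $H^2$ combinations $(s,y)$, so the probability of meeting a bad one is at most $2H^2|\Delta|$.

If a trajectory of positive probability meets nothing bad, then all its combinations satisfy

$$P_k(y|s)\le\frac{2W\mu(s,y)}{\alpha\mu(s)/W}=\frac{2W^3}\alpha q(y|s).\qquad\square$$

*Proof of Corollary 7.* Take an optimal coupling, and let $W=4H^2\mathcal D^*/\eta$. If the coupled trajectories visit at most $W$ pairs, let $U$ be this set and let $\lambda_k$ be the unit mass at $\tau_k$. Otherwise let $U=\varnothing$ and $\lambda_k=0$. Markov's inequality gives $1-\mathbb E|\lambda_k|\le\eta/(4H^2)$. Lemma 15 with $\alpha=\eta/2$ yields

$$C_\eta\le4W^3/\eta=256H^6(\mathcal D^*)^3/\eta^4.$$

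Apply Theorem 4, using $R_\eta\le H\log b$ and $H\le\mathcal D^*$. □

### A.2 Proof of Theorem 9

We use a combination lock in which the different actions merge only after a stretch of noise. It can be viewed as a sparse version of the rich-observation locks of Dann et al. (2021) and Krishnamurthy et al. (2025).

**Construction.** Fix integers $A,b\ge2$ and $\ell,j\ge1$ with $\ell j\le H-1$, and a code $\theta\in[A]^\ell$. There are $\ell$ stages of $j$ transitions each. A latent state consists of a string $\xi$ over $[b]$, a bit $\sigma$ and, strictly inside a stage, a stored action. Initially $\xi$ is empty and $\sigma=1$.

Each transition of a stage appends an independent uniform symbol to $\xi$. The first action $a$ of stage $i$ is stored. The last transition of the stage erases it and replaces $\sigma$ by $\sigma\mathbb 1\{a=\theta_i\}$. Actions at other times have no effect. After the last stage, $(\xi,\sigma)$ stays fixed. The only reward is $\sigma$, paid in layer $H$.

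In each layer after the first, the latent states receive distinct labels from $[\Omega]$, for a large integer $\Omega$. The algorithm sees only labels. Unused labels, and an extra label $0$, are dummy states that pay nothing and move to label $0$, or to $s_\perp$ from the last layer. The family consists of all codes and all labelings.

For each $\vartheta\in[A]^\ell$, one target policy plays $\vartheta_i$ at the start of stage $i$ and action 1 otherwise. Its return is $\mathbb 1\{\vartheta=\theta\}$. Correct intervals of length at most $1/2$ therefore identify $\theta$.

The problem is $b$-sparse. For a given layer and string $\xi$, the targets use at most $2A$ pairs. Sharing the symbols gives $\mathcal D^*\le2AH$. Since the law of the symbols does not depend on the policy, we also have $C_0\le2AH$.

**Lemma 16.** *If $A^\ell\ge4$ and $m\le\frac14\min\{b^{j/2},A^\ell\}$, then no algorithm identifies $\theta$ within $m$ samples with probability at least $2/3$ on every member of the family.*

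*Proof.* Draw the code and the labeling uniformly, and stop the algorithm after $m$ calls. Treat all actions as one action at the times when they have no effect.

Unfold the MDP into a tree. During the stages, the children of a node are indexed by an action and a *slot* in $[b]$. After the last stage, each node has one child. For each node and action during the stages, draw an independent uniform permutation that converts slots to symbols. This assigns a latent state to each node. A uniform slot produces a successor with the correct law.

Define an ideal experiment as follows. A call at a discovered node returns reward zero and the child with a uniform slot. A newly discovered node receives a uniform label among those of its layer that have not been seen or queried. A call at any other label is answered as at a dummy state. The transcript of this experiment is independent of $\theta$ and of the permutations.

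The real and ideal experiments can be coupled to agree unless one of three events occurs.

(a) *Two distinct discovered nodes have the same latent state.* Consider the first step at which their paths differ. If they use the same action and different slots, their strings differ forever. If they use different actions, their states can agree only after this stage has ended, and only if all $j$ symbols of the stage agree. These symbols come from $2j$ independent permutations, so they agree with probability $b^{-j}$. The event therefore has probability at most $m^2b^{-j}/2\le1/32$.

(b) *A node in the last layer is discovered whose stage actions equal $\theta$.* This has probability at most $mA^{-\ell}\le1/4$.

(c) *A call at an unseen label hits a latent state.* This has probability at most $1/32$ for large $\Omega$.

In the ideal experiment, the output equals $\theta$ with probability at most $A^{-\ell}\le1/4$. The real success probability is thus at most $9/16<2/3$. □

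*Proof of Theorem 9.* Let $x=\sqrt{H\log D/\log b}$, which lies in $[1,H]$. Choose

$$A=\lfloor D/(2H)\rfloor,\qquad j=\max\{1,\lfloor x/2\rfloor\},\qquad\ell=\lfloor(H-1)/j\rfloor.$$

Then $A\ge\lfloor\sqrt D\rfloor\ge\max\{4,D^{1/4}\}$. Also $x/4\le j\le\min\{x,H-1\}$ and $\ell\ge H/(4x)$. Hence both $\frac j2\log b$ and $\ell\log A$ are at least $\frac1{16}\sqrt{H\log b\log D}$. Moreover, $2AH\le D$ and $\log K=\ell\log A\le H\log D$. Apply Lemma 16. □

### A.3 Proof of Lemma 10

Let $\ell=H-2$, and let $L>2^{\ell+1}$ be large. The first transition draws $\xi$ uniformly from $\mathbb Z_L$ and sets $\sigma=1$. In the $i$-th of the next $\ell$ steps, action $a\in\{0,1\}$ replaces $\sigma$ by $\sigma\mathbb 1\{a=\theta_i\}$. The last layer pays $\sigma$. The targets are the $2^\ell$ action sequences, with a fixed action in the first and last layers. All transitions after the first are deterministic, so $R_0=0$. Draw the code and the labels uniformly, as in Appendix A.2.

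For part 1, $\xi$ never changes. Given $\xi$, there are at most four pairs per layer, so $C_0\le4H$ and $\mathcal D\le4H$. Except with probability $m^2/L$, all episodes have different values of $\xi$.

For part 2, step $i$ also adds $a2^i$ to $\xi$ modulo $L$. Under each target, $\xi$ is uniform in each layer after the first, so the ordinary coverability is at most $4H$. Within a layer, different action prefixes from the same initial draw give different values of $\xi$. Prefixes from different draws give the same value with probability $1/L$.

In both cases, compare with the ideal experiment in which each new combination of an initial draw and an action prefix receives a fresh label, and all rewards are zero. As in Lemma 16, the success probability is at most

$$(m+1)2^{-\ell}+m^2/L+1/32.$$

For $m\le2^{\ell-2}$ and large $L$, this is below $2/3$. □

## B Proofs from Section 5

### B.1 Proof of Theorem 12

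We first truncate the sampler. For a sampler with cost $N$ and loss $\beta>0$, let $W=\lceil2N^2/\beta^2\rceil$, and abort it before call $W+1$. Let $U$ be the set of queried pairs. Put $\lambda_k'=\lambda_k$ if the sampler finishes and $|\lambda_k|\le W$, and put $\lambda'_k=0$ otherwise.

On the given MDP, the second case has probability at most $(N+1)/W\le2N/W$. By Cauchy–Schwarz, it removes expected mass at most $\sqrt{2N^2/W}\le\beta$. Therefore

$$\mathbb E|\lambda_k'|\ge1-2\beta.\tag{4}$$

Now let $\beta=\epsilon/(27H^3)=\eta/(3H^2)$, and let $B$ be the least power of two with $B\ge W^3/\beta$. Run the truncated sampler on the random table $\hat P$, answering each call with a uniformly chosen entry of the requested row. Until some entry is chosen twice, the answers have the same law as fresh samples from $P$. A repeat has probability at most $W^2/B$. Since $0\le|\lambda_k'|\le W$, equation (4) gives

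$$\mathbb E[\beta_k(\hat P)]\le2\beta+W^3/B\le3\beta,\qquad\text{where }\beta_k(\hat P)=1-\mathbb E\big[|\lambda_k'|\,\big|\,\hat P\big].$$

The sampler is valid on every MDP, so $\mathbb E[\lambda_k'\,|\,\hat P]\le\hat P_k$. Apply Lemma 15 to the kernel $\hat P$ with $\alpha=\eta$. This gives a cover $q$ that depends on $\hat P$, with constant $C=2W^3/\eta$.

Apply Lemma 6 to each table, with this cover, $P^\circ=\hat P$ and $R=H\log(\bar AB)$. Averaging over the table gives the following bounds.

- Condition 1 fails with probability at most $\eta+6H^2\beta=3\eta$.
- Condition 2 never fails.
- Condition 3 fails with probability at most $\eta$, because each policy has at most $e^R$ continuations under $\hat P$.

Thus $\mathrm{miss}(p)\le6\eta$ in the run $(n,B)$, where $n$ is the least power of two with $n\ge n^*(C,R)$. Algorithm 1 contains this run, since $B\le3H^2C\le n$. Finally, $B$ and $C$ are at most $(NH/\epsilon)^{O(1)}$, so

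$$\log n=O\big(\sqrt H\log(\bar ANH/\epsilon)\big).$$

Lemma 5 and Theorem 1 finish the proof. □

### B.2 Proof of Theorem 13

Fix a member $M$ of the family in Appendix A.2. We construct an exact sampler that is cheap on $M$. Let $f(y,c)$ be the successor of the pair $y$ in $M$ when the noise symbol is $c$. For deterministic transitions, $f$ ignores $c$.

The sampler advances all policies layer by layer. In each layer it draws one uniform symbol $c\in[b]$. At each occupied pair $y$, it takes $m_0=bA^2H^2$ fresh samples, with empirical law $\bar P_y$. It forms a maximal coupling of $\bar P_y$ with the law of $f(y,c)$, and draws a successor conditionally on the realized value of $f(y,c)$. All policies at $y$ move to this successor.

On any MDP, given the past and the samples, the chosen successor has law $\bar P_y$. Averaging over the samples gives the true transition law. The sampler is therefore exact on every MDP.

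On $M$, the chosen successor differs from $f(y,c)$ with probability at most

$$\tfrac12\mathbb E\|\bar P_y-P(\cdot|y)\|_1\le\tfrac12\sqrt{b/m_0}=\frac1{2AH}.$$

Let $V_h$ be the number of distinct strings $\xi$ occupied in layer $h$. Each string has at most $2A$ occupied pairs, and each mismatch creates at most one extra string. Hence $\mathbb EV_{h+1}\le(1+1/H)\mathbb EV_h$, and $\mathbb EV_h\le e$ for all $h\le H$. The expected number of calls is at most $2eAHm_0\le6bA^3H^3$.

Now choose $A=b=\lfloor N^{1/8}\rfloor\ge2H$ and $j=\ell=\lfloor\sqrt{H-1}\rfloor\ge\sqrt H/2$. The sampler has cost at most $6A^4H^3\le A^8\le N$, and $\log K\le\sqrt H\log N$. Since $A\ge N^{1/16}$, Lemma 16 gives

$$m\ge\tfrac14A^{j/2}\ge\tfrac14N^{\sqrt H/64}.\qquad\square$$

### B.3 Proof of Corollary 14

Assume statement 1 and fix $c$. Take a sampler with loss $\beta=H^{-c-5}$ and cost $e^{o(H)}$, and truncate it as in (4). Apply Lemma 15 to $P$ with $\alpha=\beta$. The resulting cover has constant $2W^3/\beta=e^{o(H)}$ and fails with probability at most $5H^2\beta\le H^{-c}$. This proves statement 2.

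Conversely, assume statement 2, fix $c$, and put $\eta=H^{-c-3}$. Perform one run of Algorithm 1 with this $\eta$, with $\delta'=1/2$, and with $n$ and $B$ as in the proof of Theorem 4. Since $R_\eta=O(H)$ and $\log C_\eta=o(H)$, we have $n=e^{o(H)}$.

Let $\lambda_k$ be the average, over the $T$ calls, of $\tilde w_k$ times the law $\hat P_k$ conditioned on the sampled record. Trajectories in its support use only open or recorded pairs, all of which were queried. Since $\tilde w_k\le w_k$, facts (F1) and (F3) give $\mathbb E\lambda_k\le P_k$ on every MDP. So this procedure is a sampler.

It makes $e^{o(H)}$ calls, and $|\lambda_k|=X_k/T\le\Lambda=e^{o(H)}$. Jensen's inequality applied to (2) gives

$$\mathbb E|\lambda_k|\ge1-6\eta-\frac{\Lambda\log K}T\ge1-7\eta\ge1-H^{-c}.$$

This proves statement 1. □
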